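# Beyond the Parametric Rate in Spatial Quantile Function-on-Scalar Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spatial quantile regression for images combines a linear quantile model at each location with a Matérn Student-t copula. For $n$ images on a common grid of $m$ points, the known minimax squared error for coefficient functions of smoothness $r$ is $n^{-1}+m^{-2r}$. We index the quantile hyperplanes by their intercepts instead of their levels, and prove the minimax lower bound
$$m^{-2r}+\min\{n^{-1}m^{-2\mu/(2\mu+1)},\ (nm)^{-2r/(2r+1)}\},$$
where $\mu$ is the Matérn smoothness divided by the dimension. We attain this bound within a factor $m^\epsilon$, for every $\epsilon>0$. Both bounds concern noise-free images on a regular grid, coefficients that are smooth in the quantile level, and a copula with known smoothness and known, sufficiently large degrees of freedom. The upper bound also requires continuous covariates, a model that is nowhere of location-scale form, $r\ge\mu+1/2$, and $m$ at most polynomial in $n$. The marginal distributions are unknown and may vary over the image. Under these conditions, the term $n^{-1}$ is only the cost of attaching quantile levels to the hyperplanes.

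## 1 Introduction

A basic question in functional data analysis is how much can be gained by sampling each subject more finely. For $n$ curves observed at $m$ common points, Cai and Yuan (2011) showed that the mean function has minimax squared error $n^{-1}+m^{-2r}$. Berger, Hermann and Holzmann (2023) found a similar saturation under the supremum norm. For function-on-scalar quantile regression, Liu, Li and Morris (2020) obtained the rate $n^{-1}+m^{-2r}$ by interpolating pointwise fits. Zhang, Wang, Kong and Zhu (2020) gave it as the fixed-design minimax rate for their spatial quantile regression (SQR) model. At this rate, nothing is gained once $m$ exceeds $n^{1/(2r)}$.

The SQR model has two features that these results do not use. Its quantiles are linear in the covariates at all levels simultaneously, and its spatial dependence follows a Matérn copula. In this paper we determine, up to an arbitrarily small power of $m$, how far the two features together can improve the rate.

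The mechanism is as follows. Small increments of the images determine the transformation from the response to the latent field, up to an affine map for each location and covariate value. Linearity of the quantiles then forces these affine maps to agree across covariate values, provided that the model is not of location-scale form. Only a relabelling of the quantile levels remains undetermined.

Related ideas appear in three lines of work. First, a parametric copula can improve the efficiency of marginal and quantile estimators (Chen, Fan and Tsyrennikov, 2006; Wang, Feng and Dong, 2019), but those gains are in the constant. Second, quadratic variations estimate state-dependent volatility (Florens-Zmirou, 1993) and the roughness of Gaussian and transformed Gaussian fields (Istas and Lang, 1997; Chan and Wood, 2004). We borrow this device for a transformation that varies with both location and covariates. Third, Datta and Stein (2025) use differencing to estimate a regression slope under infill asymptotics. Their information comes from the roughness of a spatial covariate, whereas our covariates are constant over each image.

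We make three contributions. First, we prove a stability theorem for recovering linear quantile hyperplanes from an affinely distorted transformation. Second, we establish a minimax lower bound for estimating the hyperplanes. Third, under the conditions in the abstract, we construct an estimator that attains this bound within $m^\epsilon$. To our knowledge, no rate below $n^{-1}$ was known for the regression part of the SQR model.

Section 2 states the model and Section 3 describes the estimator. Section 4 gives the rates, and Section 5 discusses their limitations. Proofs are in the Appendix.

## 2 Quantile Hyperplanes and the Copula Model

Let $\mathcal S=[0,1]^d$ and $x\in\mathcal X=\{1\}\times[-1,1]^{p-1}$, with $p\ge2$. Given $x$, let $G$ be a centered Gaussian field with unit variance and Matérn correlation of smoothness $\nu$ and scale $\exp(\alpha^Tx)$. Let $R=(\varrho/\chi^2_\varrho)^{1/2}$ be independent of $(x,G)$, and let $T$ be the Student-t distribution function with $\varrho$ degrees of freedom. The case $\varrho=\infty$, $R=1$ gives the Gaussian copula.

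The SQR model, whose conditional quantiles are $x^T\beta_\tau(s)$, can be written as
$$Y(s)=x^TB(s,Z(s)),\qquad Z=RG,\qquad B(s,z)=\beta_{T(z)}(s).$$
We observe $n$ independent copies of $x$ and of $Y$ on the grid $\{h/2,3h/2,\dots,1-h/2\}^d$, which has $m=h^{-d}$ points.

Let $H(x,s,\cdot)$ be the inverse of $z\mapsto x^TB(s,z)$, and let $e_1,\dots,e_p$ be the coordinate vectors. Our target is
$$\theta(s,y)=B(s,H(e_1,s,y)),$$
the coefficient vector of the quantile hyperplane with intercept $y$. The function $x^T\theta(s,y)-y$ is the shift function of Doksum (1974) between the covariate values $e_1$ and $x$. Thus $\theta$ determines how an image changes when its covariates change and its conditional ranks are held fixed. The usual coefficients are $\beta_\tau(s)=\theta(s,\beta_{\tau1}(s))$.

Put $\mu=\nu/d$ and $t=rd$, and let $C^t$ be the Hölder space on $\mathcal S$. With this scaling, $m^{-2r}$ is the squared interpolation error, as in Zhang et al. (2020). We use the following assumptions, with fixed positive constants $c_0,C_0,C_1,\dots$

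**A1.** The density of $(x_2,\dots,x_p)$ lies between $c_0$ and $1/c_0$ on $[-1,1]^{p-1}$. The vector $\alpha$ is unknown, with $|\alpha|\le1/c_0$. The parameters $\nu>0$ and $\varrho\in(2\max(\nu,1),\infty]$ are known.

**A2.** On $\mathcal X\times\mathcal S\times\mathbb R$ we have $x^T\partial_zB\ge c_0$. Moreover, $\|B(\cdot,0)\|_{C^t}\le C_0$ and $\sup_z\|\partial_z^jB(\cdot,z)\|_{C^t}\le C_j$ for all $j\ge1$.

**A3.** For every $s$ there are $z,z'\in[-1/c_0,1/c_0]$ such that the angle between $\partial_zB(s,z)$ and $\partial_zB(s,z')$ is at least $c_0$.

The direction of $\partial_zB(s,\cdot)$ is constant exactly when $B(s,z)=b_0+b_1g(z)$ for a scalar function $g$. Hence A3 says that the model stays away from location-scale form at every location.

Define
$$k=\min\{m^{1/(2\nu+d)},(nm)^{1/(2t+d)}\},\qquad \psi=h^{2t}+\frac{k^d}{nm}.$$
Then $\psi$ is the rate displayed in the abstract. We estimate $\theta(s,y)$ for $|y|\le y_0$, where $y_0$ is arbitrary and fixed.

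## 3 Algorithms

### 3.1 Recovering the Hyperplanes from a Distorted Transformation

Let $\mathcal B$ be the set of curves $b=B(s,\cdot)$ allowed by A2 and A3. Write $H_b(x,y)$ and $\theta_b(y)$ for the corresponding functions.

**Theorem 1.** *There are constants $y_*\ge1$, $\varepsilon_0>0$ and $C$ with the following property, where $J=[-y_*,y_*]$. Let $b,\tilde b\in\mathcal B$, and let $a,c$ be any functions on $\mathcal X$ with $|a-1|,|c|\le\varepsilon_0$. Then*
$$\sup_{|y|\le y_0}|\theta_b(y)-\theta_{\tilde b}(y)|\le C\sup_{\mathcal X\times J}|H_b(x,y)-a(x)H_{\tilde b}(x,y)-c(x)|.$$

It therefore suffices to estimate $H$ up to a small affine distortion. The construction uses fixed integers $j_1,\ell,q,M$, a constant $C_*$, and $L=\lceil m^{\epsilon'}\rceil$ for a small $\epsilon'>0$. These are chosen in Appendix A.4. If any step is undefined, the estimator is zero.

### 3.2 A Pilot Estimator

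Partition the grid into *cells* of $(2q+1)^d$ points, discarding at most $2q$ boundary layers in each direction. Group the cells into rectangular *blocks* with sides of order $1/k$. Let $P_0$ and $P_1$ be the least squares projections onto functions of $s$ that are polynomials of degree at most $j_1$ on each cell and on each block, respectively.

Let $\mathcal P_L$ be the polynomials on $\mathcal X\times J$ of degree at most $L$ in each variable, and let $\Pi$ be the $L^2$ projection onto $\mathcal P_L$. Let $\mathsf K(y)=\int_{-\infty}^y\mathsf K'$, where $\mathsf K'$ is a Schwartz function with integral one and all higher moments zero.

Using the first half of the subjects, regress $\mathsf K(L\{y-Y_i(s)\})$ by least squares on polynomials of degree at most $L$ in each covariate. Call the fit $\bar F(x,s,y)$. Set $\bar H=\Pi\,T^{-1}(\bar F)$ and
$$\tilde H=\begin{cases}P_1\bar H&\text{if }k^{-t}\le k^{-\nu}n^{-1/2},\\ P_0\bar H&\text{otherwise, if }n<m,\\ \bar H&\text{otherwise.}\end{cases}\tag{1}$$

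### 3.3 Refinement by Local Variograms

Fix $M$ distinct points of $\mathcal S$, and let $o_1,\dots,o_M$ be the nearest grid points. Let $\mathcal C$ consist of the cell centers at distance at least $\sqrt{h/k}$ from every $o_l$. Let $\mathcal D$ consist of the pairs $(s,s')\in\mathcal C^2$ with $|s-s'|\ge1/8$.

For a function $f(x,s,y)$, with $s$ ranging over the retained grid and $\operatorname{av}$ denoting an average, define
$$|f(s)|=\max_{j\le\ell}\sup_{\mathcal X\times J}|\partial_y^jf(x,s,y)|,\qquad \|f\|_\infty=\max_s|f(s)|,$$
$$\|f\|^2=\operatorname{av}_s|f(s)|^2,\qquad \|f\|_2^2=\operatorname{av}_s\int_{\mathcal X\times J}f^2,$$
$$\Lambda f(x)=\operatorname{av}_{s\in\mathcal C}\{f(x,s,1)-f(x,s,0)\}.$$
Let $\mathcal V$ be the space of $f$ with values in $\mathcal P_{2L}$ such that $P_1f=f$, $f|_{y=0}=0$ and $\Lambda f=0$. Give it the inner product of $\|\cdot\|_2$, and put $\mathcal V_0=\{f\in\mathcal V:\|f\|_\infty\le n^{-1/4}\}$.

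Let $D$ be the $q$th power of the centered difference $\phi(s_1+h)-\phi(s_1-h)$ in the first spatial coordinate, with $q$ odd. Write $Y_s=Y(s)$. For one subject, $f\in\mathcal V_0$ and $s\in\mathcal C$ with $Y_s\in J$, define on the cell of $s$
$$\hat Z_s(u)=\sum_{j=0}^\ell\partial_y^j(\tilde H+f)(x,u,Y_s)\frac{(Y_u-Y_s)^j}{j!},\qquad W_s=\{h^{-\nu}D\hat Z_s(s)\}^2.$$

For the correct transformation, $W_s$ has essentially the same scale throughout an image. We compare distant locations, which removes the unknown scale of the subject. Put
$$w=\exp\Big\{-\sum_lY(o_l)^2\Big\},\qquad\chi(y)=(y_*^2-y^2)_+^2,\qquad\dot\varphi_s=\frac{\partial_y\varphi(x,s,Y_s)}{\partial_y\tilde H(x,s,Y_s)},$$
$$\Omega_{ss'}[\varphi]=w\,\chi(Y_s)\chi(Y_{s'})(\dot\varphi_s-\dot\varphi_{s'}).$$
Define $\Psi(f)\in\mathcal V$ by
$$\langle\Psi(f),\varphi\rangle=\operatorname{av}_{\mathcal D}\,(W_s-W_{s'})\,\Omega_{ss'}[\varphi],\qquad\varphi\in\mathcal V.$$

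Starting from $f_0=0$, run projected stochastic approximation (Robbins and Monro, 1951) once through the second half of the subjects:
$$f_i=\operatorname{Proj}_{\mathcal V_0}\{f_{i-1}-n^{-1}L^{C_*+1}\Psi_i(f_{i-1})\}.$$
Let $\hat H$ be $\tilde H$ plus the last iterate.

At each retained grid point $s$, choose $\hat b\in\mathcal B$ and functions $\hat a,\hat c$ with $|\hat a-1|,|\hat c|\le n^{-1/4}$ that minimize
$$\sup_{\mathcal X\times J}|\hat H(x,s,y)-\hat a(x)H_{\hat b}(x,y)-\hat c(x)|$$
to within $h^t$. Finally, fit the values $\theta_{\hat b}(y)$ on each cell by least squares with a polynomial in $s$ of degree $\lceil t\rceil$. For $s\in\mathcal S$, let $\hat\theta(s,y)$ be the fit from the nearest cell.

## 4 Optimal Rate of Convergence

### 4.1 Minimax lower bound

**Theorem 2.** *Assume A1, and let $r>0$, $c_1>0$ and $y\in\mathbb R$. Let $B_0(z)$ satisfy A2 and be free of $s$. In the family $B(s,z)=B_0(z)+\phi(s)e_2$, with $\|\phi\|_{C^t}\le c_1$,*
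$$\lim_{a\to0}\ \inf_{n,m}\ \inf_{\tilde\theta}\ \sup_\phi\ \mathbb P\Big(\int_{\mathcal S}|\tilde\theta(s)-\theta(s,y)|^2ds\ge a\psi\Big)=1.$$
*This holds even if $B_0$ and the copula are known.*

**Remark 4.1.** The perturbation does not change $\partial_zB$. The family therefore satisfies A2 and A3 whenever $B_0$ does, $|B_0(0)|<C_0$ and $c_1$ is small. For suitable constants, an example is $x^TB_0(z)=z+\tfrac12x_2\sin z$.

The next result gives three situations in which the term $n^{-1}$ remains.

**Proposition 1.** *Take the copula and $B_0$ as in Theorem 2, and let $\lambda$ range over a small fixed interval around zero. The conclusion of Theorem 2 holds with $n^{-1}$ in place of $\psi$ in each of these families.*

*(a) The target is $\beta_\tau$ for a fixed $\tau$, and $B(s,z)=B_0(z+\lambda)$.*

*(b) The target is $\theta(\cdot,y)$, and $B(s,z)=b_0+zb_1+\lambda e_2$ with $x^Tb_1\ge c_0$ on $\mathcal X$.*

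*(c) The target is $\theta(\cdot,y)$, $p=2$, and $x_2\in\{0,1\}$ is binary, with $x^TB(s,z)=x^TB_0(z+\lambda x_2)$ at both covariate values.*

**Remark 4.2.** Part (a) agrees with the lower bound of Zhang et al. (2020), which our results do not contradict. Part (b) shows that A3 cannot be dropped from the upper bound below. Part (c) shows that a nonlinear transformation and a known copula are not enough. The covariates must take enough values for linearity to be a restriction.

### 4.2 Minimax upper bound

**Theorem 3.** *Assume A1–A3 and $r\ge\mu+1/2$. For every $A\ge1$ and $\epsilon>0$, the tuning constants in Section 3 can be chosen so that*
$$\lim_{m\to\infty}\ \sup_{n\ge m^{1/A}}\ \sup\ \mathbb P\Big(\int_{\mathcal S}\sup_{|y|\le y_0}|\hat\theta(s,y)-\theta(s,y)|^2ds>m^\epsilon\psi\Big)=0.$$
*The unlabelled supremum is over all $B$, $\alpha$ and covariate laws satisfying A1–A3.*

**Remark 4.3.** For classes containing a family as in Remark 4.1, Theorems 2 and 3 determine the minimax exponent. There are two phase transitions, at
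$$m_1=n^{1/\{2r-2\mu/(2\mu+1)\}},\qquad m_2=n^{(2\mu+1)/(2r-2\mu)}.$$

| Grid size | Order of $\psi$ |
|---|---|
| $m\le m_1$ | $m^{-2r}$ |
| $m_1\le m\le m_2$ | $n^{-1}m^{-2\mu/(2\mu+1)}$ |
| $m\ge m_2$ | $(nm)^{-2r/(2r+1)}$ |

The last entry is the usual nonparametric rate for $nm$ independent observations. For $\nu=5/2$, the value used by Zhang et al. (2020), the middle entry is $n^{-1}m^{-5/6}$ for curves and $n^{-1}m^{-5/7}$ for planar images.

## 5 Discussions

Under the conditions of Theorem 3, finer images continue to improve estimates of the quantile hyperplanes after the error for $\beta_\tau$ has stopped at $n^{-1}$. Theorem 2 limits the size of this improvement.

Several questions remain. First, we have not removed the factor $m^\epsilon$ or the restrictions $r\ge\mu+1/2$ and $m\le n^A$. Second, we have not determined the rate near location-scale models that are nonlinear in $z$. Third, the gain relies on exact observation of small increments, and we do not treat measurement error or a misspecified copula. Finally, the estimator uses differences of high order. Its purpose is to establish attainability, and we make no claim about its finite-sample performance.

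## Appendix: Proofs

Constants in $\lesssim$ depend only on fixed parameters. Fix $\bar\nu\in(\max(\nu,1),\varrho/2)$, so that $\mathbb ER^{2\bar\nu}<\infty$. Note also that $\mathbb ER^{-2}=1$. Given $x$, the spectral density of $G$ is a constant multiple of $\varsigma^{2\nu}(\varsigma^2+|\omega|^2)^{-\nu-d/2}$, where $\varsigma=\exp(\alpha^Tx)\asymp1$.

By A2 and implicit differentiation, $\partial_yH\asymp1$ and all higher $y$-derivatives of $H$ are bounded. On $\mathcal X\times J$, the function $H$ and all its derivatives in $(x,y)$ are bounded in $C^t$ as functions of $s$. The same holds for the conditional distribution function $F=T(H)$, and $\theta(\cdot,y)$ is bounded in $C^t$ for $|y|\le y_0$.

### A.1 Two lemmas on the latent field

**Lemma 1.** *There is an integer $j_0$ with the following property. Suppose that $\|\Phi(\cdot,z)\|_{C^\nu}\le1+|z|$ and $\|\partial_z^j\Phi(\cdot,z)\|_{C^\nu}\le1$ for all $z$ and $1\le j\le\lceil\bar\nu\rceil$. On every box $I\subset\mathcal S$ with sides at most $\lambda\le1$, there is a random polynomial $\pi$ of degree at most $j_0$ such that, for all $s\in I$ and $\upsilon\ge1$,*
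$$\mathbb E\{|\Phi(s,Z(s))-\pi(s)|^\upsilon\mid x,R\}^{1/\upsilon}\lesssim_\upsilon(1+R)^{\bar\nu}\lambda^\nu.$$

*Proof.* Split $G$ at frequency $1/\lambda$. The high-frequency part has variance $O(\lambda^{2\nu})$. The derivatives of order $j=\lfloor\nu\rfloor+1$ of the low-frequency part have variance $O(\lambda^{2\nu-2j})$. Let $\pi_0$ be the Taylor polynomial of degree $j-1$ of the latter part at $s_0\in I$.

Then $G(s)-\pi_0(s)$ is Gaussian with standard deviation $O(\lambda^\nu)$. Since $\nu/\bar\nu<\min(\nu,1)$, the Gaussian variable $\pi_0(s)-\pi_0(s_0)$ has standard deviation $O(\lambda^{\nu/\bar\nu})$.

Replacing $Z$ by $R\pi_0$ costs $O(R\lambda^\nu)$. Next expand $\Phi$ in $z$ about $R\pi_0(s_0)$ to order $i=\lceil\bar\nu\rceil-1\ge1$. For an increment $\delta$, the remainder is at most a constant times $\min(|\delta|^i,|\delta|^{i+1})\le|\delta|^{\bar\nu}$, which costs $O(R^{\bar\nu}\lambda^\nu)$. Finally, replace each coefficient by its Taylor polynomial in $s$, at a cost of $O((1+R)^{\bar\nu}\lambda^\nu)$. ∎

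**Lemma 2.** *Let $\kappa$ be a positive integer, let $q>\kappa+2\nu$ be odd, and put $\xi_s=h^{-\nu}DG(s)$. Given $x$, we have $\sigma^2:=\operatorname{Var}\xi_s\asymp1$, $\operatorname{Cov}(\xi_s,G_s)=0$, and*
$$h^{-\nu}|\operatorname{Cov}(\xi_s,G_u)|+|\operatorname{Cov}(\xi_s,\xi_u)|\lesssim(1+|s-u|/h)^{-\kappa}.$$

*Proof.* Up to factors of modulus $\asymp1$, the two scaled covariances equal
$$\int(\sin\omega_1)^{q'}(h^2\varsigma^2+|\omega|^2)^{-\nu-d/2}e^{\mathrm i\omega^T(s-u)/h}\,d\omega,$$
with $q'=q$ and $q'=2q$. At $u=s$, the first integral vanishes by oddness and the second is of order one. Derivatives of the amplitude up to order $\kappa$ are $O(|\omega|^{q-\kappa-2\nu-d})$ near zero and $O(|\omega|^{-2\nu-d})$ at infinity. Both bounds are integrable, so integration by parts gives the decay. ∎

### A.2 Proof of Theorem 1

Choose $z_*\ge1/c_0$ with $|H_b(e_1,y)|\le z_*$ for all $b\in\mathcal B$ and $|y|\le y_0$. Choose $y_*\ge1$ with $|x^Tb(z)|\le y_*$ for all $x\in\mathcal X$, $b\in\mathcal B$ and $|z|\le z_*+1$.

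Let $\delta$ be the supremum on the right side of the theorem. Substituting $y=x^T\tilde b(z)$ gives
$$x^T\tilde b(z)=x^Tb(a(x)z+c(x))+O(\delta),\qquad|z|\le z_*+1.$$
Put $\check b(z)=\tilde b(\{z-c(e_1)\}/a(e_1))$, so that $\theta_{\check b}=\theta_{\tilde b}$. For small $\varepsilon_0$,
$$x^T\check b(z)=x^Tb(z+v(x,z))+O(\delta),\qquad|z|\le z_*.$$
Here $v$ is affine in $z$, $v(e_1,\cdot)=0$, and $V:=\sup_{x,|z|\le z_*}|v|\lesssim\varepsilon_0$. By Taylor's formula,
$$v(x,z)=\frac{x^T(\check b-b)(z)}{x^Tb'(z)}+O(\delta+V^2).\tag{2}$$

By A3 and continuity, there are $z_1,z_2,z_3\in[-z_*,z_*]$ such that the vectors $u_j=b'(z_j)$ have pairwise angles at least $c_0/2$. Their first coordinates are at least $c_0$, so they are pairwise linearly independent. The $z_j$ are uniformly separated because $b''$ is bounded.

Put $(\lambda_1,\lambda_2,\lambda_3)=(z_2-z_3,z_3-z_1,z_1-z_2)$ and $l_j=(\check b-b)(z_j)$. Since $\sum_j\lambda_jv(x,z_j)=0$ and $v(e_1,z_j)=0$, equation (2) gives
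$$\sup_{x\in\mathcal X}\Big|\sum_{j=1}^3\lambda_j\frac{x^Tl_j}{x^Tu_j}\Big|+\sum_{j=1}^3|e_1^Tl_j|\lesssim\delta+V^2.\tag{3}$$

The left side of (3) is a norm of $(l_1,l_2,l_3)$. Indeed, suppose it vanishes. By homogeneity, the rational function vanishes on an open cone, and hence identically. Clearing denominators shows that $x^Tu_j$ divides $x^Tl_j$, so $l_j$ is a multiple of $u_j$. Then $e_1^Tl_j=0$ forces $l_j=0$.

The parameters $(z_j,u_j)_{j\le3}$ lie in a compact set on which this argument applies. Hence $|l_j|\lesssim\delta+V^2$ uniformly. Since $v$ is affine in $z$, (2) yields $V\lesssim\delta+V^2$, and so $V\lesssim\delta$ when $\varepsilon_0$ is small. By (2) again, $|\check b-b|\lesssim\delta$ on $[-z_*,z_*]$.

Finally, let $z=H_b(e_1,y)$. Then $\check b_1(z)=y+O(\delta)$. As $\theta_{\check b}$ is Lipschitz, $\theta_{\check b}(y)=\check b(z)+O(\delta)=\theta_b(y)+O(\delta)$. ∎

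### A.3 Proofs of Theorem 2 and Proposition 1

Reveal every $R_i$ to the statistician, which can only help. Round $k$ up to an integer, so that still $k\le1/h$. Divide $\mathcal S$ into $k^d$ equal cubes. On each cube place a rescaled copy of a fixed nonzero smooth bump, supported in the interior and vanishing at the center.

*Information for one bump.* Let $\phi$ be one of these bumps, and condition on $(x,R)$. Put $g=x^TB_0$, and let $\Sigma$ be the covariance matrix of $G$ on the grid. The amplitude of the bump is a location parameter. Its score is
$$\Gamma^T\Sigma^{-1}G-\sum_s\frac{\partial\Gamma_s}{\partial G_s},\qquad\Gamma_s=\frac{x_2\phi(s)}{Rg'(RG_s)}.$$
Two Gaussian integrations by parts give the standard formula for the second moment of a divergence (Nualart, 2006, Section 1.3). The information equals
$$\mathbb E\,\Gamma^T\Sigma^{-1}\Gamma+\mathbb E\sum_{s,u}\frac{\partial\Gamma_s}{\partial G_u}\frac{\partial\Gamma_u}{\partial G_s}.\tag{4}$$
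The Jacobian is diagonal, so the second term is $O(\sum_s\phi(s)^2)=O(mk^{-d})$.

Let $\mathfrak m$ be the spectral measure of the uncentered second moments of the bounded stationary field $1/g'(RG)$. Apply Lemma 1, and take a difference of order $j_0+1$ with step $u$, where $|u|\le\lambda/(j_0+1)$. This gives
$$\int|\sin(u^T\omega/2)|^{2j_0+2}\,d\mathfrak m\lesssim(1+R)^{2\bar\nu}\lambda^{2\nu}.$$
Averaging over $u$ yields $\mathfrak m(|\omega|>1/\lambda)\lesssim(1+R)^{2\bar\nu}\lambda^{2\nu}$ for $\lambda\le1$.

The quadratic form of $\Sigma^{-1}$ is the least squared norm of an interpolant in the reproducing kernel space of $G$. That norm is equivalent to the Sobolev norm of order $\nu+d/2$ on $\mathbb R^d$. On the grid, $e^{\mathrm i\omega^Ts}$ is a unimodular multiple of $e^{\mathrm i\omega'^Ts}$ for some $|\omega'|\lesssim\min(|\omega|,1/h)$. The squared Sobolev norm of $\phi(s)e^{\mathrm i\omega'^Ts}$ is $O(k^{-d}(k+|\omega'|)^{2\nu+d})$. Therefore the first term of (4) is at most a constant times
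$$R^{-2}k^{-d}\int\{k+\min(|\omega|,1/h)\}^{2\nu+d}d\mathfrak m\lesssim R^{-2}(1+R)^{2\bar\nu}k^{-d}(k^{2\nu+d}+m).$$
Since $k^{2\nu+d}\lesssim m$, the information in the whole sample is $O(nmk^{-d})$.

*Reduction to testing.* We use a multilevel form of Assouad's argument (Tsybakov, 2009). Give the bumps independent amplitudes, uniform on $\{\delta j/N:1\le j\le N\}$, where $\delta=c\{k^d/(nm)\}^{1/2}$. Since $\delta\lesssim ck^{-t}$, the resulting functions are admissible for small $c$.

Changing one amplitude changes the law of the sample by $O(c)$ in total variation. Any rule thus identifies a given amplitude with probability at most $1/N+O(c)$. Apply this to the rule that picks the amplitude closest to $\tilde\theta$ in $L^2$ on each cube. By Markov's inequality, at least half of the choices are wrong with probability at least $1-2/N-O(c)$. On that event the loss is $\gtrsim(\delta/N)^2$. Taking $N$ large and $c$ small proves the bound with rate $k^d/(nm)$.

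For the rate $h^{2t}$, use cubes of side $h$ and $\delta=ch^t$. All the bumps vanish on the grid, so all the laws coincide and the same argument applies. The larger of the two rates is at least $\psi/2$, which proves Theorem 2.

In Proposition 1, given $(x,R)$, the parameter shifts $G$ by $\lambda$ times a spatial constant of size $O(1/R)$. A smooth compactly supported function equal to one on $\mathcal S$ shows that $\mathbf 1^T\Sigma^{-1}\mathbf 1\lesssim1$. The information is therefore $O(n)$. In each case, one coordinate of the target has $\lambda$-derivative at least $\min(c_0,1)$. The argument above, with a single amplitude and $\delta=cn^{-1/2}$, completes the proof. ∎

### A.4 Proof of Theorem 3

Discarding subjects, we may assume $m^{1/A}\le n\le m^{2r}=h^{-2t}$. This changes $\psi$ by at most a constant factor. Note that $kh$ is at most a fixed negative power of $m$, and that
$$\min(k^{-2t},k^{-2\nu}/n)=k^d/(nm),\qquad h^{2(t-\nu)}\le1/m.\tag{5}$$

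Put $\iota=\min(\nu,1)/2$, and choose the integers in the following order:

- $i_0=\lceil4A(r+\mu)\rceil$, so that $n^{-i_0/4}\le h^{t+\nu}$;
- $j_1=\lceil t\rceil+i_0j_0$;
- $\ell\ge(t+\nu)/\iota$;
- $\kappa>d$ such that $(kh)^{\kappa/2}\le h^{2t}$;
- an odd $q>\max(j_1+\ell j_0,\kappa+2\nu)$.

The integer $M$ is chosen in Step 3, $C_*$ in Step 6, and $\epsilon'$ last.

Write $X\lessapprox X'$ if $X\lesssim L^CX'$ with an exponent $C$ that does not depend on $\epsilon'$. For small $\epsilon'$, such factors are dominated by each of the fixed powers of $m$ appearing below. Call a term *negligible* if it is $O(m^{-j})$ for every $j$. We take $m$ large throughout.

We use the following standard facts about polynomials (DeVore and Lorentz, 1993).

- By Markov's polynomial inequality, the $L^2$ norm, the $\chi$-weighted $L^2$ norm and each fixed $C^j$ norm on $\mathcal P_{2L}$ are equivalent up to powers of $L$.
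- If all derivatives of a function are bounded independently of $L$, its error under $\Pi$ is negligible in each fixed $C^j$ norm.
- For polynomials of fixed degree on a block, the supremum is equivalent to the root mean square over its grid points, and also over its points in $\mathcal C$. Indeed, after rescaling, both point sets become uniformly distributed.

In particular, $P_0$ and $P_1$ are bounded in $\|\cdot\|_\infty$.

**Step 1: the pilot.** We claim that, with probability tending to one,
$$\|\bar H-H\|_\infty\lessapprox n^{-1/2},\qquad\|(I-P_j)(\bar H-H)\|\lessapprox\lambda_j^\nu n^{-1/2}\quad(j=0,1),\tag{6}$$
where $\lambda_0=h$ and $\lambda_1=1/k$.

In the orthonormal Legendre basis, the entries of the empirical Gram matrix have variance $\lessapprox1/n$. By A1, its least eigenvalue is at least $c_0/2$ with probability tending to one. Condition on covariates for which this holds. The least squares weights and their first derivatives are then $\lessapprox1/n$.

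We have
$$\mathbb E\{\mathsf K(L(y-Y_s))\mid x\}=\int F(x,s,y-u/L)\mathsf K'(u)\,du,$$
which differs negligibly from $F$. Since least squares reproduces polynomials, $\bar F=F+e$ up to a negligible term. Here $e$ is a weighted sum of independent, bounded, centered variables. Hoeffding's inequality on a net of polynomial size gives $\sup|e|\lessapprox n^{-1/2}$ with probability tending to one.

Because $\mathsf K'$ is a Schwartz function, Lemma 1 applies to $L^{-C}\mathsf K(L\{y-x^TB(s,z)\})$ for a fixed $C$. By independence and $\mathbb ER^{2\bar\nu}<\infty$, the mean squared $\|\cdot\|_2$-distance from $e$ to its piecewise least squares fit $e^\circ$ of degree $j_0$ is $\lessapprox\lambda_j^{2\nu}/n$. By Markov's inequality, this bound holds with probability tending to one after multiplication by $L$.

On $\mathcal X\times J$, the function $F$ stays away from zero and one. Hence
$$T^{-1}(\bar F)-H=\sum_{i=1}^{i_0}b_ie^i+O(h^{t+\nu}),$$
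with coefficients $b_i$ bounded in $C^t$. Replace $e$ by $e^\circ$ and each $b_i$ by its local Taylor polynomial. The result has degree at most $j_1$, and the error is $O(|e-e^\circ|+\lambda_j^t|e|+h^{t+\nu})$. Applying $\Pi$, which commutes with $P_j$, proves (6). From now on, fix a pilot satisfying (6).

**Step 2: the target of the iteration.** We have $\|(I-P_j)H\|_\infty\lesssim\lambda_j^t$. In all three cases of (1), it follows that $\|\tilde H-H\|_\infty\lessapprox n^{-1/2}$. Put
$$a(x)=\Lambda\tilde H/\Lambda H,\qquad U=\tilde H-aH.$$
Then $\Lambda U=0$ and $\sup|a-1|\lessapprox n^{-1/2}$. Moreover,
$$\|(I-P_1)U\|^2\lessapprox\psi,\qquad h^{-2\nu}\|(I-P_0)U\|^2\lessapprox1/\max(n,m).\tag{7}$$
We check this using (5) and (6).

- In the first case of (1), $(I-P_j)U=-a(I-P_j)H$, and $h^{2(t-\nu)}\le k^{-2(t-\nu)}\le1/n$.
- In the second case, $(I-P_0)U=-a(I-P_0)H$ and $n<m$. Since $P_0P_1=P_1P_0=P_1$, we also have $\|(I-P_1)U\|\lessapprox k^{-\nu}n^{-1/2}+h^t$.
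- In the third case, $\|(I-P_j)U\|\lessapprox\lambda_j^\nu n^{-1/2}$ and $n\ge m$.

The function $U'=\tilde H-(\Lambda\tilde H)\,\Pi(H/\Lambda H)$ takes values in $\mathcal P_{2L}$ and differs negligibly from $U$. Define
$$c(x,s)=P_1U'|_{y=0},\qquad f^*=-P_1U'+c+y\,\Lambda P_1U'.$$
Then $f^*\in\mathcal V$ and $\|f^*\|_\infty+\|c\|_\infty\lessapprox n^{-1/2}$, so $f^*\in\mathcal V_0$. Write
$$\tilde H+f^*=aH+c+\Delta^*.\tag{8}$$
Up to a negligible term, $\Delta^*=(I-P_1)U-y\,\Lambda(I-P_1)U$. Also $(I-P_0)\Delta^*=(I-P_0)U$.

For $s\in\mathcal C$, let $\delta_s$ and $h^\nu\gamma_s$ be the maxima of $|\Delta^*(u)|$ and $|(I-P_0)\Delta^*(u)|$ over the cell of $s$. Both are $\lessapprox n^{-1/2}$. By (7),
$$\operatorname{av}\delta_s^2\lesssim\|\Delta^*\|^2\lessapprox\psi,\qquad\operatorname{av}\gamma_s^2\lessapprox1/m,\qquad k^d(\operatorname{av}\gamma_s^2)^2\lessapprox\psi.\tag{9}$$

**Step 3: expansion of $W_s$.** For $\varphi\in\mathcal V$, let $\bar\varphi_s$ be the maximum of $|\varphi(u)|$ over the block of $s$. Then
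$$\operatorname{av}\bar\varphi_s^2\lessapprox\|\varphi\|_2^2,\qquad\max_s\bar\varphi_s\lessapprox k^{d/2}\|\varphi\|_2.\tag{10}$$
Fix $f\in\mathcal V_0$, and put $g=f-f^*$ and $\Delta=\Delta^*+g$. Note that $\bar g_s\le2n^{-1/4}$.

Write $X=\mathcal O(\eta)$ if each conditional $L^\upsilon$ norm of $X1\{Y_s\in J\}$, given $(x,R)$, is $\lessapprox(1+R)^C\eta$. The exponents of $R$ below do not depend on $M$.

The vector $(G(o_l))_{l\le M}$ has a uniformly bounded density, and $|Y(o_l)|\ge c_0R|G(o_l)|-C$. Hence $\mathbb E(w\mid x,R)\lesssim(1+R)^{-M}$. Moreover, $\Omega_{ss'}[\varphi]$ and its first derivatives in the values of $G$ are bounded by
$$C(1+R)w^{1/2}(\bar\varphi_s+\bar\varphi_{s'})1\{Y_s,Y_{s'}\in J\}.\tag{11}$$
Every error expectation below contains a factor at most $w^{1/2}$. By the Cauchy–Schwarz inequality, a sufficiently large fixed $M$ therefore absorbs all the powers of $R$.

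For $u$ in the cell of $s$, we have $Y_u-Y_s=\mathcal O(h^\iota)$. Also $H(x,u,Y_u)=Z_u$, and $D$ annihilates $c$. Taylor's formula and (8) give
$$h^{-\nu}D\hat Z_s(s)=aR\xi_s+\zeta_s+\mathcal O(h^t),$$
where
$$\zeta_s=h^{-\nu}\sum_ud_u\sum_{j=0}^\ell\partial_y^j\Delta(x,u,Y_s)\frac{(Y_u-Y_s)^j}{j!}.$$
Here $d_u$ are the coefficients of $D$ at $s$, and $d_s=0$.

In the inner sum, replace $\Delta$ by $P_0\Delta$ and $Y_u$ by the polynomial from Lemma 1. The result has degree at most $j_1+\ell j_0<q$ in $u$, so $D$ annihilates it. The replacement errors give $\zeta_s=\mathcal O(\bar g_s+\delta_s+\gamma_s)$. Consequently,
$$W_s=a^2R^2\xi_s^2+2aR\xi_s\zeta_s+\mathcal O(n^{-1/4}\bar g_s+\delta_s+\gamma_s^2+h^t).\tag{12}$$
Since $\Omega_{ss'}$ is antisymmetric,
$$\langle\Psi(f),\varphi\rangle=2\operatorname{av}_{\mathcal D}\,(W_s-a^2R^2\sigma^2)\,\Omega_{ss'}[\varphi].\tag{13}$$

**Step 4: the mean of the update.** Given $(x,R)$, we use Gaussian integration by parts (Stein, 1981). If $\Phi$ is a $C^1$ function of variables $X_j$ that are jointly Gaussian with $\xi_s$, and its derivatives have polynomial growth, then
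$$\mathbb E\,\xi_s\Phi=\sum_j\operatorname{Cov}(\xi_s,X_j)\,\mathbb E\,\partial_j\Phi,\qquad\mathbb E(\xi_s^2-\sigma^2)\Phi=\sum_j\operatorname{Cov}(\xi_s,X_j)\,\mathbb E\,\xi_s\partial_j\Phi.\tag{14}$$

The weight $\Omega_{ss'}[g]$ depends on $G$ only at $s$, $s'$ and the $o_l$. By Lemma 2, the covariance of $\xi_s$ with the first of these values is zero, and with the others it is $O(h^{\nu+2t})$. Thus the term $\xi_s^2-\sigma^2$ contributes $\lessapprox h^t(\bar g_s+\bar g_{s'})$ to the mean of (13). The terms in which $\Omega$ is differentiated in $\mathbb E\,\xi_s\zeta_s\Omega$ obey the same bound, because $\zeta_s=\mathcal O(h^{-\nu})$.

It remains to differentiate $\zeta_s$. For $u\ne s$, we have $\partial\zeta_s/\partial G_u=h^{-\nu}d_uRN_u$, where
$$N_u=x^T\partial_zB(u,Z_u)\sum_{j=1}^\ell\partial_y^j\Delta(x,u,Y_s)\frac{(Y_u-Y_s)^{j-1}}{(j-1)!}.$$
The first factor equals $1/\partial_yH(x,s,Y_s)+\mathcal O(h^\iota)$. The function $\partial_yg$ changes by $O(kh\,\bar g_s)$ across a cell. Hence, for some fixed $c_2>0$,
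$$aN_u=\dot g_s+\mathcal O(m^{-c_2}\bar g_s+\delta_s).$$

The numbers $h^{-\nu}d_u\operatorname{Cov}(\xi_s,G_u)$ are bounded and sum to $\sigma^2$. Combining (9)–(14) and symmetrizing, we obtain, after decreasing $c_2$ if necessary,
$$|\mathbb E\langle\Psi(f),g\rangle-2\mathcal Q(g)|\lessapprox m^{-c_2}\|g\|_2^2+\psi^{1/2}\|g\|_2,\tag{15}$$
where
$$\mathcal Q(g)=\operatorname{av}_{\mathcal D}\mathbb E\,R^2\sigma^2w\,\chi(Y_s)\chi(Y_{s'})(\dot g_s-\dot g_{s'})^2.$$

We next show that $\|g\|_2^2\lessapprox\mathcal Q(g)$. Restrict to $R\in[1/2,2]$. For $(s,s')\in\mathcal D$, the conditional density of $(Y_s,Y_{s'})$ is bounded below on $J^2$. By Jensen's inequality, so is the conditional mean of $w$ given these two values.

For any two points of $\mathcal C$, at least a third of $\mathcal C$ is at distance $1/8$ or more from both. By the triangle inequality, the integrated squared differences over $\mathcal D$ therefore control those over all pairs. Let $b(x)$ be the $\chi$-weighted mean of $\partial_yg/\partial_y\tilde H$ over $\mathcal C\times J$. Since $\partial_y\tilde H\asymp1$,
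$$\int_{\mathcal X}\operatorname{av}_{\mathcal C}\int_J\chi\,\{\partial_y(g-b\tilde H)\}^2\,dy\,dx\lesssim\mathcal Q(g).$$

The expression in braces is a polynomial in $y$ of degree at most $2L$, so $\chi$ can be removed at the cost of a power of $L$. Since $\Lambda(g-b\tilde H)=-b\,\Lambda\tilde H$ and $\Lambda\tilde H\asymp1$, it follows that $\int b^2\lessapprox\mathcal Q(g)$. This controls $\partial_yg$, and then $g$, because $g|_{y=0}=0$. The claim follows.

**Step 5: the second moment of the update.** Split the first factor in (13) into $a^2R^2(\xi_s^2-\sigma^2)$ and $\rho_s=W_s-a^2R^2\xi_s^2$. Set $\rho_s=0$ when $Y_s\notin J$.

By (12), $\rho_s=\mathcal O(\bar g_s+\delta_s+\gamma_s+\gamma_s^2+h^t)$. By (10), the corresponding part of $\Psi$ has squared norm
$$\lessapprox w^2\operatorname{av}_{\text{blocks }I}\big(\operatorname{av}_{s\in I\cap\mathcal C}|\rho_s|\big)^2.$$
Minkowski's inequality and (9) show that its expectation is $\lessapprox\|g\|_2^2+\psi+1/m$. Here the terms $\gamma_s^2$ contribute $\lessapprox k^d(\operatorname{av}\gamma_s^2)^2$.

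For the other part, take $\|\varphi\|_2=1$ and expand the square as an average over $(s,s'),(u,u')\in\mathcal D$. Apply the second identity in (14) with $\Phi=(\xi_u^2-\sigma^2)\Omega_{ss'}[\varphi]\Omega_{uu'}[\varphi]$. By Lemma 2 and (11), each expectation is
$$\lessapprox(\bar\varphi_s^2+\bar\varphi_{s'}^2+\bar\varphi_u^2+\bar\varphi_{u'}^2)\Big\{\Big(1+\frac{|s-u|}h\Big)^{-\kappa}+\Big(1+\frac{|s-u'|}h\Big)^{-\kappa}+h^{2t}\Big\}.$$
Since $\kappa>d$, the average is $\lessapprox1/m$. Sum over an orthonormal basis of $\mathcal V$, which has $\lessapprox k^d$ elements, and use $k^d/m\le n\psi$. Altogether,
$$\mathbb E\|\Psi(f)\|_2^2\lessapprox\|g\|_2^2+n\psi.$$

**Step 6: conclusion.** By Steps 4 and 5, there is a $C_*$ such that, for small $\epsilon'$, large $m$ and all $f\in\mathcal V_0$,
$$\mathbb E\langle\Psi(f),g\rangle\ge L^{-C_*}\|g\|_2^2-L^{C_*}\psi,\qquad\mathbb E\|\Psi(f)\|_2^2\le L^{C_*}(\|g\|_2^2+n\psi).$$
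Projection onto the convex set $\mathcal V_0$ does not increase the distance to $f^*$, and each update uses a fresh subject. Thus $v_i=\mathbb E\|f_i-f^*\|_2^2$ satisfies
$$v_i\le(1-L/n)v_{i-1}+3L^{3C_*+2}\psi/n.$$
At the last step, $v_i\lesssim e^{-L/3}+L^{3C_*+1}\psi\lessapprox\psi$. By (8) and (9),
$$\mathbb E\|\hat H-aH-c\|^2\lessapprox\psi.$$

At each retained grid point, $(B(s,\cdot),a,c(\cdot,s))$ is feasible in the final minimization. The triangle inequality and Theorem 1, applied with the functions $\hat a/a$ and $(\hat c-c)/a$, give
$$\sup_{|y|\le y_0}|\theta_{\hat b}(y)-\theta(s,y)|\lesssim|(\hat H-aH-c)(s)|+h^t.$$
The final polynomial fit is bounded on each cell and reproduces $C^t$ functions to within $O(h^t)$. Given the pilot, the integrated loss therefore has expectation $\lesssim L^C\psi$. Choose $\epsilon'$ so that also $C\epsilon'<\epsilon$, and apply Markov's inequality. All the bounds are uniform over the class. ∎
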